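\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Est}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\adv}{\mathsf{adv}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\bias}{\mathsf{bias}}
\newcommand{\sq}{\mathsf{sq}}
\newcommand{\fl}{\mathsf{floor}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\MCE}{MCE}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
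\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Can a predictor know its own loss\\ as well as a probe of its internals?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probe that reads a model's weights and hidden activations may estimate the model's loss better than the model does. How much data is needed to train a model for which this does not happen? The difficulty is circularity: each correction changes the model's internals, and hence the class of probes that the model must match.

We show that this circularity costs only logarithmic factors. Let every model have its own class of loss predictors of pseudo-dimension at most $d$, with no relation between the classes of different models. Then $\tO(d/\eps)$ samples suffice to post-process any predictor so that no loss predictor in the class of the \emph{final} model has advantage more than $\eps$ over its self-estimate. This is optimal even for a fixed class, and improves on the $\tO(d/\eps^2)$ samples used by boosting. It follows from the same argument that representation-aware multicalibration has sample complexity $\tTheta(d/\alpha^2)$, down from $\tO(d/\alpha^4)$, and that code-access outcome indistinguishability against $N$ distinguishers has sample complexity $\tTheta(\log N/\alpha^2)$. For finite classes our learner is deterministic and makes $\tO(1/\eps)$ calls to a least-squares oracle. With $n$ samples it can also ensure, for all $k$ at once, that no $k$-bit probe has advantage more than $\tO(k/n)$.
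\end{abstract}

\section{Introduction}

A common way to find out when a model is likely to be wrong is to look inside it. One attaches a small head to its hidden layers and trains the head to predict the loss \cite{YK19,Kad22}. Whether such probes learn anything that the model's output does not already say is a matter of ongoing empirical debate \cite{VSD26,AAM26}.

Gollakota, Gopalan, Karan, Peale and Wieder \cite{GGKPW25} put this question on a formal footing. A probabilistic predictor has its own estimate of its loss, the \emph{self-entropy}. They showed that a loss predictor which beats this estimate exposes a violation of multicalibration \cite{HKRR18}, and so can be used to improve the predictor. Loss predictors that see the model's internal representation correspond to a new and stronger requirement, which they called \emph{representation-aware multicalibration}. They concluded that a well-trained model should leave its own loss head with nothing to add.

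Reaching that state is a circular task. Suppose we find a probe with an advantage and use it to correct the model. The corrected model has new weights and new activations, so the same probe architecture now computes a new class of functions, chosen in a way that depends on our data. The safe response is to draw fresh data after every correction. Auditing one model to advantage $\eps$, with probes of dimension $d$, takes about $d/\eps$ samples. There can be $1/\eps$ corrections, for a total of $d/\eps^2$. Recent sample-optimal multicalibration algorithms avoid this overhead \cite{CLNR26,NR26}, but they need the tests to be fixed functions of the input and the prediction. We therefore ask:

\begin{center}
\emph{Does it take more data to pass an audit of one's own internals than to run that audit once?}
\end{center}

\subsection{Our contributions}

We show that, up to logarithmic factors, it does not. Throughout, $\tO$ hides powers of $\log n$, $\log K$ and $\log(1/\delta)$, where $n$ is the sample size, $K$ is the number of labels and $\delta$ is the failure probability. It does not hide powers of $\log N$ for a class of size $N$, since $\log N$ plays the role of the number of parameters.

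\paragraph{Optimal sample complexity for model-dependent classes.}
We let the class of loss predictors be an \emph{arbitrary} function of the model (Definition~\ref{def:class}). This covers access to activations, to weights, and to the model's behavior on other inputs. We obtain the following bounds (Theorem~\ref{thm:pdim} and Corollary~\ref{cor:main}). The matching lower bounds already hold for fixed classes (Section~\ref{sec:lower}).

\begin{center}
\begin{tabular}{lcc}
\hline
Goal & Fresh data & This work\\
\hline
Loss prediction advantage $\eps$, pseudo-dimension $d$ & $\tO(d/\eps^2)$ & $\tTheta(d/\eps)$\\
Representation-aware multicalibration $\alpha$, pseudo-dim.\ $d$ & $\tO(d/\alpha^4)$ & $\tTheta(d/\alpha^2)$\\
Code-access indistinguishability $\alpha$, $N$ distinguishers & $\tO(\log N/\alpha^4)$ & $\tTheta(\log N/\alpha^2)$\\
\hline
\end{tabular}
\end{center}

For the first two rows we know of no earlier bound better than the middle column. For finite classes, differential privacy gives intermediate bounds, which we discuss in Section~\ref{sec:related}.

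\paragraph{A conditional form of Occam's razor.}
Our main theorem (Theorem~\ref{thm:main}) treats all probe sizes simultaneously. It produces a model such that any loss predictor with a $k$-bit description \emph{given the model} has advantage $\tO(k/n)$. Likewise, no $k$-bit modification of the model lowers its squared error by more than $\tO(k/n)$. Classical Occam bounds \cite{BEHW87} would also charge the competitor for the part of the model that was learned from the data, which can be nearly $n$ bits long.

\paragraph{An oracle-efficient, deterministic learner.}
For a finite class of loss predictors, the learner accesses the class through $\tO(1/\eps)$ weighted least-squares regressions. It adds no noise and does not enumerate the class. It starts from any base predictor and raises its log loss by at most $2/n$.

\paragraph{The main idea.}
Suppose we reuse one batch of examples for all the corrections. If the batch is somewhat larger than the number of bits in these corrections, it is only mildly overfitted. A second batch can then detect the errors and repair them by reweighting the first, in half as many steps. A third batch repairs the second, and so on. A hierarchy of this kind, with coupled updates to adjacent batches and a shared potential, was introduced by Gribelyuk et al.\ \cite{GLL26} for adaptive statistical queries. They use differential privacy to guarantee that good weights exist.

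Privacy is not available to us. A regression oracle is not private, and some classes of pseudo-dimension one cannot be learned privately at all \cite{ALMM19}. Without privacy, good weights need not exist: the model may single out a region of mass much larger than $\eps$ that contains no example from the first batch. Our remedy is to \emph{retire batches one input at a time}. When the correction to a batch grows large at an input $x$, that batch and all lower ones permanently lose their say at $x$. The region handed to the $j$th batch has mass about $2^{-j}$, so little loss can be removed there, and that batch is rarely asked to correct the model. This lets us replace privacy by counting bits, and then by sample compression. To get the rate $1/\eps$, we compare adjacent batches using slightly different variance penalties.

\subsection{Takeaways from our result}

\paragraph{A loss head can be made redundant cheaply.}
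The end state that \cite{GGKPW25} recommend for two-headed models can be reached with about as much data as it takes to fit the head once. This holds however large the base model is, and even if the head inspects our corrections.

\paragraph{Access to the model does not raise the sample complexity.}
Outcome indistinguishability has four levels, ranging from no access to the predictor up to access to its code, and the upper levels appear to be computationally harder to satisfy \cite{DKRRY21}. As a function of the number of distinguishers, all four have the same worst-case sample complexity up to logarithmic factors.

\paragraph{What the result does not say.}
A head is always charged for its own size. If it has a parameter for every activation that we add, then those parameters count. We use an exact optimization oracle, which is a stronger assumption than the weak agnostic learner of \cite{GGKPW25}. For infinite classes we claim only a sample bound. We have not optimized constants or logarithmic factors.

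\paragraph{Organization.}
Sections~\ref{sec:lp} and~\ref{sec:mc} express loss prediction and multicalibration through a common notion of a test. Section~\ref{sec:main} gives the algorithm and its analysis. Section~\ref{sec:pdim} handles infinite classes, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:related} covers related work. Two standard arguments are deferred to the appendices.

\section{Loss prediction with access to the model}
\label{sec:lp}

Let $\D$ be a distribution on $\X\times[K]$, where $K\ge2$. A predictor $p$ maps each input $x$ to a distribution $p(x)=p(\cdot|x)$ in the simplex $\Delta_K$. Its log loss is $\E_\D[-\ln p(y|x)]$. When $K=2$ we use labels $\{0,1\}$ and identify $p(x)$ with $p(1|x)$. A loss is a function $\ell:[K]\times\Delta_K\to[0,1]$, which we do not need to be proper. We assume that all functions and choice rules are measurable.

\begin{definition}[Self-entropy and advantage \cite{GGKPW25}]
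Let $H_\ell(v)=\E_{y\sim v}[\ell(y,v)]$. The \emph{self-entropy predictor} of $p$ is $x\mapsto H_\ell(p(x))$. The \emph{advantage} of a loss predictor $f:\X\to[0,1]$ is
\[
\adv(f)=\E_\D\big[(\ell(y,p(x))-H_\ell(p(x)))^2\big]-\E_\D\big[(\ell(y,p(x))-f(x))^2\big].
\]
\end{definition}

We distinguish a \emph{model} $M$, which is a program, from the predictor $p_M$ that it computes.

\begin{definition}[Model-dependent class]
\label{def:class}
A \emph{model-dependent class} of loss predictors assigns to each model $M$ a set $\F_M$ of functions $\X\to[0,1]$. The assignment is fixed before the sample is drawn, and is otherwise arbitrary. We use the same term for other kinds of functions.
\end{definition}

The loss predictors of \cite{GGKPW25} have the form $x\mapsto g(\varphi(M,x))$, where $g$ comes from a fixed class. The features $\varphi(M,x)$ contain the prediction, possibly the input, and possibly an internal or external representation. Each level of their hierarchy is thus a model-dependent class. Our goal is to output an $M$ such that every $f\in\F_M$ has small advantage with respect to $p_M$. Note that $\bigcup_M\F_M$ can be arbitrarily rich even when each $\F_M$ has a single element.

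\section{Multicalibration and tests}
\label{sec:mc}

\begin{definition}[Multicalibration and indistinguishability]
For $K=2$ and a class $\calC$ of weight functions $c:\X\to[-1,1]$, let
\[
\MCE(\calC,p)=\sup_{c\in\calC}\big|\E_\D[c(x)(y-p(x))]\big|.
\]
For any $K$, the \emph{bias} of a distinguisher $a:\X\times[K]\to[0,1]$ is
\[
\bias(a)=\E_\D\Big[a(x,y)-\E_{y'\sim p(x)}a(x,y')\Big].
\]
\end{definition}

The multicalibration error of a weight $c$ is the absolute bias of $a(x,y)=\frac12+c(x)(y-\frac12)$. Model-dependent weights capture representation-aware multicalibration \cite{GGKPW25}, and model-dependent distinguishers capture code-access outcome indistinguishability \cite{DKRRY21}. The next definition lets us treat these together with loss prediction.

\begin{definition}[Test]
A \emph{test} for $p$ is a pair $t=(q,\sigma)$ of functions $q:\X\times[K]\to\R$ and $\sigma:\X\to[0,1]$ such that $|q(x,y)|\le\sigma(x)$ and $\E_{y'\sim p(x)}q(x,y')=0$ for all $x,y$. Its \emph{gain} is
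\[
\gain(t)=\E_\D[2q(x,y)-\sigma(x)^2].
\]
\end{definition}

\begin{claim}
\label{clm:tests}
Each of the following is a test for $p$ with the stated gain.
\begin{enumerate}
\item For a loss $\ell$ and a loss predictor $f$, write $H=H_\ell(p(x))$, and take $q=(f(x)-H)(\ell(y,p(x))-H)$ and $\sigma=|f(x)-H|$. The gain is $\adv(f)$.
\item For a distinguisher $a$ and $\alpha\in(0,1]$, take $q=\pm\alpha\,(a(x,y)-\E_{y'\sim p(x)}a(x,y'))$ and $\sigma=\alpha$. The gain is $\pm2\alpha\,\bias(a)-\alpha^2$.
\item For a predictor $p'$, take $q=\frac12\langle p'(x)-p(x),e_y-p(x)\rangle$ and $\sigma=\|p'(x)-p(x)\|_2/\sqrt2$. The gain is $\sq(p)-\sq(p')$, where $\sq(p)=\frac12\E_\D\|e_y-p(x)\|_2^2$.
\end{enumerate}
\end{claim}
\begin{proof}
Each $q$ is centered under $p(x)$ by construction. The bounds $|q|\le\sigma\le1$ hold because $\ell$, $f$ and $a$ take values in $[0,1]$ and $\Delta_K$ has Euclidean diameter $\sqrt2$. The gains follow by expanding the squares.
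\end{proof}

\section{Learning a model that passes its own audit}
\label{sec:main}

Our main theorem applies to tests that have finite descriptions given the model.

\begin{theorem}
\label{thm:main}
Suppose each model $M$ has a countable family $\T_M$ of tests for $p_M$, with lengths $|t|\ge0$ satisfying $\sum_{t\in\T_M}2^{-|t|}\le1$. For $n\ge2$ and $\delta\in(0,1)$ there are
\[
\rho=O\Big(\frac{\log K\,\log^4n}{n}\Big),\qquad b=O(\log(n/\delta))
\]
for which the following holds. Given any base predictor $p_0$ and $n$ samples from any $\D$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a model $M$ such that:
\begin{enumerate}
\item[(a)] $\gain(t)\le\rho\,(|t|+b)$ for every $t\in\T_M$.
\item[(b)] The log loss of $p_M$ exceeds that of $p_0$ by at most $2/n$.
\item[(c)] $M$ is built from $p_0$ by a sequence of moves. Each move uses one test and is found with $O(\log^2n)$ oracle calls. The sum of $|t|+b$ over these tests is $O(\log(Kn)\log n/\rho)$.
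\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:main}
The following hold for arbitrary model-dependent classes, with $N\ge2$.
\begin{enumerate}
\item For $N$ pairs $(\ell,f)$ per model, $\tO(\log N/\eps)$ samples and $\tO(1/\eps)$ oracle calls suffice to make every advantage at most $\eps$.
\item For $N$ distinguishers per model, $\tO(\log N/\alpha^2)$ samples and $\tO(1/\alpha^2)$ oracle calls suffice to make every bias at most $\alpha$ in absolute value.
\item Fix, for each model, a prefix-free encoding of some predictors. From $n$ samples we can learn $M$ such that $\sq(p_M)\le\sq(p')+\tO(k/n)$ for every $k\ge1$ and every $p'$ with a $k$-bit encoding given $M$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use the three parts of Claim~\ref{clm:tests}. For the first, take $n$ large enough that $\eps/\rho-b\ge\log_2N$, and give every test the length $\eps/\rho-b$. The second is the same, with $2N$ tests and $\eps=\alpha^2$. The third follows from Kraft's inequality.
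\end{proof}

The proof of Theorem~\ref{thm:main} rests on three lemmas. Lemma~\ref{lem:transfer} shows that every disagreement between two batches lowers a potential. Lemma~\ref{lem:replay} bounds this potential from below in terms of how much each batch has revealed. Lemma~\ref{lem:patch} shows that higher batches rarely correct the predictor. We first describe the algorithm.

\subsection{The algorithm}

\paragraph{Parameters.} Set
\begin{gather*}
J=\lceil\log_2n\rceil+1,\qquad m=\lfloor n/J\rfloor,\qquad r=\max\{2,\log_2K\},\qquad R=\ln(Kn),\\
\gamma=\frac1{4J},\qquad \eta=\frac{\gamma}{72r},\qquad \lambda=\frac{2^{23}rJ^2}{m},\qquad \rho=J\lambda,\qquad b=J+\log_2\frac{6J^3}{\delta}.
\end{gather*}
Note that $R\le r+J\le rJ^2$. The \emph{cost} of a test is $\kappa(t)=|t|+b\ge1$. We form disjoint batches $S_1,\dots,S_{J-1}$ of $m$ examples each, and identify a batch with its empirical distribution. For the analysis only, we put $S_J=\D$. We call the index of a batch its \emph{level}.

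From now on $\|\cdot\|$ is the $\ell_r$ norm on $\R^K$, and $Q(v)=\frac12\|v\|^2$. For $K=2$ this is the Euclidean norm. We use three standard facts:
\begin{equation}
\label{eq:norm}
\|v\|_\infty\le\|v\|\le2\|v\|_\infty,\qquad
\|\nabla Q(v)\|_1\le2\|v\|,\qquad
Q(v+w)\le Q(v)+\langle\nabla Q(v),w\rangle+\frac r2\|w\|^2.
\end{equation}
The first two follow from $K^{1/r}\le2$, H\"older's inequality, and the fact that the dual norm of $\nabla Q(v)$ equals $\|v\|$. The third is the $(r-1)$-smoothness of $Q$ for $r\ge2$ \cite{BCL94}.

\paragraph{The state.}
On input $x$, a model computes a prediction $p(x)$ and \emph{corrections} $u_1(x),\dots,u_J(x)\in\R^K$. We identify functions $\X\to\R^K$ with functions $\X\times[K]\to\R$. Initially every $u_i$ is zero and $p(y|x)=(1-\frac1n)p_0(y|x)+\frac1{Kn}$. Define
\[
\fl(x)=1+\max\big(\{0\}\cup\{i:\|u_i(x)\|>1/8\}\big),\qquad A_j=\{x:\fl(x)=j\}.
\]
Only levels $i\ge j$ will be consulted about the \emph{region} $A_j$. Level $i$ estimates the mean of a function $g:\X\times[K]\to\R$ by the linear functional
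\[
\Est_i[g]=\E_{(x,y)\sim S_i}\big[g(x,y)+\langle\nabla Q(u_i(x)),g(x,\cdot)\rangle\big].
\]
A test $t=(q,\sigma)$ is \emph{accepted by level $i$ on $A_j$ at strictness $s$} if
\begin{equation}
\label{eq:accept}
\Est_i\big[\one_{A_j}(2q-s\sigma^2)\big]>s\lambda\kappa(t),
\end{equation}
and is \emph{rejected} otherwise. Level $i$ searches for tests at strictness $s_i=\frac34+i\gamma$. It checks tests proposed by lower levels at strictness $s_i'=\frac34-i\gamma$. In particular $s_J=1$ and $s'_J=\frac12$.

\paragraph{The moves.}
A move is specified by a test $t=(q,\sigma)$, a region index $j$, a \emph{height} $h\ge j$, and one of three types. Its cost is $\kappa(t)$. Write $\psi_s=\one_{A_j}(2q-s\sigma^2)$.
\begin{itemize}
\item A \emph{patch} has height $h=j$. For $x\in A_j$ it sets
\[
p(y|x)\gets\Big(1-\frac1n\Big)\,p(y|x)\Big(1+\frac{q(x,y)}4\Big)+\frac1{Kn}.
\]
\item A \emph{search transfer} sets $u_h\gets u_h+\eta\psi_s$ and $u_{h+1}\gets u_{h+1}-\frac\eta2\psi_s$, where $s=s_h+\gamma/2$.
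\item A \emph{check transfer} sets $u_h\gets u_h-\eta\psi_s$ and $u_{h+1}\gets u_{h+1}+\frac\eta2\psi_s$, where $s=s'_h-\gamma/2$.
\end{itemize}
The new model is the old program with this instruction appended. A transfer leaves the predictor unchanged, but it changes the model, so it too may change the family of tests.

\begin{algorithm}[ht]
\caption{Boosting with retiring batches}
\label{alg:main}
Let the top level be $L=J-1$. Repeat the following round.
\begin{enumerate}
\item \textbf{Search.} For $j=1,\dots,L$, and within this for $i=j,\dots,L$, ask the oracle for a test $t\in\T_M$ accepted by level $i$ on $A_j$ at strictness $s_i$. Stop at the first success $(j,i,t)$. If there is none, return $M$.
\item If $i>j$, make a search transfer with $t$ on $A_j$ at height $i-1$.
\item \textbf{Check.} If $i=j$, find the least level $i'\in\{j+1,\dots,L\}$ that rejects $t$ on $A_j$ at strictness $s'_{i'}$. If there is one, make a check transfer with $t$ on $A_j$ at height $i'-1$. Otherwise make a patch with $t$ on $A_j$.
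\end{enumerate}
\end{algorithm}

\paragraph{The oracle.}
The oracle returns a test satisfying \eqref{eq:accept} whenever there is one. Its answer may be any fixed function of $M$, $j$, $i$ and $S_i$. For loss prediction with a given loss, an example with $x\in A_j$ contributes
\[
2z\,(f(x)-H)-s\,w\,(f(x)-H)^2
\]
to the average in \eqref{eq:accept}. Here $z$ and $w=1+\langle\nabla Q(u_i(x)),\one\rangle$ do not depend on $f$, and we show below that $w\in[\frac12,\frac32]$. So a search is one least-squares regression over $\F_M$, with weights $w$ and targets $H+z/(sw)$. If the lengths are unequal, it also has a length penalty. For distinguishers, a search maximizes a weighted correlation.

\subsection{The analysis}

We begin with two claims about the mechanics of the algorithm.

\begin{claim}
\label{clm:inv}
Along any sequence of moves, $\fl(x)$ never decreases, $\|u_i(x)\|\le1/4$, $\sum_{i=1}^J2^iu_i=0$, and $p(x)$ is a distribution with all entries at least $1/(Kn)$. If $g\ge0$ depends only on $x$, then $\Est_i[g]\ge\frac12\E_{S_i}[g]$. Consequently, an accepted test remains accepted at any lower strictness.
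\end{claim}
\begin{proof}
A transfer changes $u_i(x)$ only if $i\ge\fl(x)$. So the corrections below the floor never change, and the floor cannot drop. A correction that does change has norm at most $1/8$ beforehand. Since $s\le1$, by \eqref{eq:norm} we have
\begin{equation}
\label{eq:psi}
\|\psi_s(x,\cdot)\|\le6\,\sigma(x)\one_{A_j}(x),
\end{equation}
so it changes by at most $6\eta\le1/8$. Both transfers preserve $\sum_i2^iu_i$. A patch yields a distribution because $q$ is centered and $|q|\le1$. Finally, $\|\nabla Q(u_i(x))\|_1\le1/2$ by \eqref{eq:norm}, so $1+\langle\nabla Q(u_i(x)),\one\rangle\in[\frac12,\frac32]$.
\end{proof}

\begin{claim}
\label{clm:trunc}
If a round with top level $J$ makes a move of height at most $i-2$, then a round from the same model with top level $i-1$ makes the same move.
\end{claim}
\begin{proof}
A successful search at a level $\ge i$, or a rejection in a check at a level $\ge i$, leads to a move of height at least $i-1$. Neither occurred, so omitting the searches and checks at these levels changes nothing.
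\end{proof}

We analyze an \emph{ideal run}, which uses top level $L=J$ and so consults $S_J=\D$. It ends when the algorithm returns, or right after the first move of height at least $J-1$, or after $2^J$ moves, whichever comes first. Each of its rounds starts with $u_J=0$, so in each round $\Est_J$ is the true expectation. We will show that level $J$ never intervenes, so that the ideal run is also the real one.

The \emph{weight} of a move of height $h$ and cost $\kappa$ is $2^h\kappa$. Let $W_{\rm tr}$ and $W_{\rm pa}$ be the total weights of the transfers and patches of the ideal run, and let $W=W_{\rm tr}+W_{\rm pa}$. Define
\[
G_i=\E_{S_i}\big[u_i(x,y)+Q(u_i(x))\big],\qquad
\Psi=\sum_{i=1}^J2^iG_i,\qquad
U=\sum_{i=1}^J2^i\E_\D\big[Q(u_i(x))\big].
\]
Observe that $\Est_i$ is the derivative of $G_i$ with respect to $u_i$.

\begin{lemma}
\label{lem:transfer}
At the end of the ideal run, $\Psi\le-\eta\gamma\lambda W_{\rm tr}$.
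\end{lemma}
\begin{proof}
Initially $\Psi=0$, and patches do not change it. Consider a transfer on $A_j$ of height $h$, cost $\kappa$ and parameter $s$. We claim that one of the levels $h,h+1$, call it $i^+$, accepts the test at strictness $s+\gamma/2$, while the other, $i^-$, rejects it at strictness $s-\gamma/2$.
\begin{itemize}
\item In a search transfer, level $h+1$ found the test at strictness $s_{h+1}$, just after level $h$ found nothing at strictness $s_h$.
\item In a check transfer, level $h+1$ rejected the test at strictness $s'_{h+1}$. Level $h$ accepted it at strictness $s'_h$, either in its own check or, if $h=j$, because $s_j\ge s'_j$.
\end{itemize}
Let $V_i=\Est_i[\one_{A_j}\sigma^2]$, evaluated before the move. The two conditions read
\[
\Est_{i^+}[\psi_s]-\frac\gamma2V_{i^+}>\Big(s+\frac\gamma2\Big)\lambda\kappa,\qquad
\Est_{i^-}[\psi_s]+\frac\gamma2V_{i^-}\le\Big(s-\frac\gamma2\Big)\lambda\kappa.
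\]
Subtracting gives
\begin{equation}
\label{eq:gap}
\Est_{i^-}[\psi_s]-\Est_{i^+}[\psi_s]\le-\gamma\lambda\kappa-\frac\gamma2(V_h+V_{h+1}).
\end{equation}
The move changes $u_i$ by $\pm\eta2^{h-i}\psi_s$, with the plus sign for $i^-$ and the minus sign for $i^+$. By \eqref{eq:norm}, \eqref{eq:psi} and Claim~\ref{clm:inv}, the term $2^iG_i$ increases by at most
\[
\pm2^h\eta\,\Est_i[\psi_s]+2^i\cdot\frac r2\cdot36\eta^24^{h-i}\E_{S_i}[\one_{A_j}\sigma^2]
\;\le\;2^h\eta\big(\pm\Est_i[\psi_s]+36r\eta V_i\big).
\]
We have $36r\eta=\gamma/2$. Adding the two terms and using \eqref{eq:gap}, we see that $\Psi$ drops by at least $2^h\eta\gamma\lambda\kappa$.
\end{proof}

The next lemma is the only place where we use the randomness of the sample. Its point is that batch $i$ is charged only for moves of height at least $i-1$.

\begin{lemma}
\label{lem:replay}
With probability at least $1-\delta$, at the end of the ideal run, $\Psi\ge U/2-64W/m$.
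\end{lemma}
\begin{proof}
Let $C_i$ be the total cost of the moves of height at least $i-1$. We show that for each $i$, with probability at least $1-\delta/J$, the final state satisfies
\begin{equation}
\label{eq:level}
G_i\ge\E_\D[u_i(x,y)]+\frac12\E_\D[Q(u_i(x))]-\frac{16C_i}m.
\end{equation}
The lemma follows on multiplying by $2^i$ and summing. Indeed $\sum_i2^iu_i=0$, and $\sum_i2^iC_i\le4W$ because $\sum_{i\le h+1}2^i\le4\cdot2^h$. For $i=J$, \eqref{eq:level} is immediate. So fix $i<J$ and condition on all batches other than $S_i$.

\emph{A fixed function.} Let $u$ be fixed with $\|u(x)\|\le1/4$ for all $x$, and let $Y=u(x,y)+Q(u(x))$. Then $|Y|\le\frac98\|u(x)\|\le\frac12$, and so $Y^2\le4Q(u(x))$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E_\D e^{-Y/8}\le\exp(-\E_\D Y/8+\E_\D Y^2/64)$. By Markov's inequality, for any $C>0$, with probability at least $1-e^{-C}$,
\begin{equation}
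\label{eq:fixed}
\E_{S_i}Y\;\ge\;\E_\D Y-\frac18\E_\D Y^2-\frac{8C}m\;\ge\;\E_\D[u(x,y)]+\frac12\E_\D[Q(u(x))]-\frac{8C}m.
\end{equation}

\emph{Replaying the run without $S_i$.} A \emph{record} is a round number in $\{1,\dots,2^J\}$ together with a move. We \emph{replay} a list of records with increasing round numbers as follows, up to its last round. In a recorded round we make the recorded move. In any other round we execute a round of Algorithm~\ref{alg:main} with top level $i-1$. The list is \emph{valid} if every unrecorded round makes a move, and every recorded test belongs to the family of the model to which it is applied.

A replay never reads $S_i$. So each valid list $\pi$ determines a function $u^\pi$, the final value of $u_i$ in the replay, that does not depend on $S_i$. It is bounded as in Claim~\ref{clm:inv}. Let $C(\pi)$ be the total cost of the recorded moves.

\emph{A union bound.} To extend a valid list by one record, we choose a round number, which determines the current model. We then choose a type, a region and a height, in at most $3J^2$ ways, and a test of that model. The sum of $2^{-\kappa(t)}$ over all these choices is at most $2^J\cdot3J^2\cdot2^{-b}=\delta/(2J)$. Hence
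\[
\sum_{\pi\text{ valid, nonempty}}2^{-C(\pi)}\le\sum_{k\ge1}\Big(\frac\delta{2J}\Big)^k\le\frac\delta J.
\]
So with probability at least $1-\delta/J$, inequality \eqref{eq:fixed} holds with $u=u^\pi$ and $C=C(\pi)$ for every nonempty valid $\pi$. It is trivial for the empty list, where $u^\pi=0$.

Now let $\pi$ list the moves of height at least $i-1$ in the ideal run. By Claim~\ref{clm:trunc} and induction on rounds, $\pi$ is valid, and its replay agrees with the ideal run up to the last record. Later moves have height at most $i-2$ and do not alter $u_i$. Thus $u_i=u^\pi$ and $C_i=C(\pi)$. This proves \eqref{eq:level}, even with $8$ in place of $16$. We will use the slack in Section~\ref{sec:pdim}.
\end{proof}

\begin{lemma}
\label{lem:patch}
Every patch in the ideal run lowers the log loss. At the end of the run,
\[
W_{\rm pa}\le\frac{32R}\lambda\,(4+512U).
\]
\end{lemma}
\begin{proof}
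The test of a patch on $A_j$ is accepted by level $J$ at strictness $1/2$. This is ensured by the check if $j<J$, and by the search if $j=J$. Thus $\E_\D[\one_{A_j}(2q-\sigma^2/2)]>\lambda\kappa/2$. For $x\in A_j$, the patch raises $\ln p(y|x)$ by at least
\[
\ln\Big(1-\frac1n\Big)+\ln\Big(1+\frac q4\Big)\ge-\frac2n+\frac q4-\frac{q^2}{16}\ge-\frac2n+\frac18\Big(2q-\frac{\sigma^2}2\Big).
\]
So the log loss falls by at least $\lambda\kappa/16-2/n\ge\lambda\kappa/32$.

Fix $j$ and a point $(x,y)$. Since floors never decrease, the rounds that start with $x\in A_j$ form an interval. During this interval $p(x)$ is changed only by patches of height $j$, and outside it such patches do not affect $p(x)$. Their total effect on $-\ln p(y|x)\in[0,R]$ therefore telescopes to a decrease of at most $R$. The effect is zero unless the final floor of $x$ is at least $j$. Taking expectations, the total cost of the patches of height $j$ is at most $(32R/\lambda)\Pr_\D[\fl(x)\ge j]$, where $\fl$ is the final floor. Multiplying by $2^j$ and summing,
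\[
W_{\rm pa}\le\frac{32R}\lambda\E_\D\big[2^{\fl(x)+1}\big].
\]
If $\fl(x)=1$, then $2^{\fl(x)+1}=4$. If $\fl(x)=i+1\ge2$, then $Q(u_i(x))>1/128$, so $2^{\fl(x)+1}\le512\cdot2^iQ(u_i(x))$. Hence the expectation is at most $4+512U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the event of Lemma~\ref{lem:replay} holds. Together with Lemma~\ref{lem:transfer} it gives
\[
U/2+\eta\gamma\lambda W_{\rm tr}\le64W/m.
\]
Since $1/(\eta\gamma)=1152rJ^2$ and $\lambda m=2^{23}rJ^2$, we obtain $W_{\rm tr}\le W/4$ and $U\le128W/m$. Lemma~\ref{lem:patch} and $R\le rJ^2$ now give
\[
W_{\rm pa}\le\frac{128R}\lambda+\frac{2^{21}R}{\lambda m}\,W\le\frac{128R}\lambda+\frac W4.
\]
As $W$ is finite, it follows that
\[
W\le256R/\lambda\le m/2^{15}<2^{J-1}.
\]
Every move costs at least $1$. So the ideal run makes no move of height at least $J-1$, and makes fewer than $2^J$ moves. It therefore ends by returning a model $M$. By Claim~\ref{clm:trunc} with $i=J$, the real run makes the same moves. It then also returns $M$, since its searches are among those of the ideal run.

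In the last round of the ideal run, all searches at level $J$ fail. Since $s_J=1$, this means that $\E_\D[\one_{A_j}(2q-\sigma^2)]\le\lambda\kappa(t)$ for every $t\in\T_M$ and $j\le J$. The regions $A_1,\dots,A_J$ partition $\X$ because $u_J=0$. Summing over $j$ proves (a).

The initial smoothing raises the log loss by at most $-\ln(1-1/n)\le2/n$, and patches lower it, which proves (b). For (c), each round makes at most $J^2$ searches, and the total cost of the moves is at most $W\le256RJ/\rho$.
\end{proof}

The final model evaluates each of its tests once per input. If the tests only read activations that are already computed, its running time is additive in theirs. If they rerun the model on other inputs, the running time can compound, as it does in \cite{DKRRY21}.

\section{Loss prediction with infinite classes}
\label{sec:pdim}

The pseudo-dimension of a class $\F$ is the VC dimension of the sets $\{(x,v):f(x)\ge v\}$ for $f\in\F$. A fixed class of bounded pseudo-dimension can be replaced by a finite cover built from the data. That does not work here, since each new model would need a new cover. A single real parameter can also reveal arbitrarily many bits about the sample. Nevertheless the same rate is attainable.

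\begin{theorem}
\label{thm:pdim}
Fix a loss $\ell$, and suppose that $\F_M$ has pseudo-dimension at most $d$ for every model $M$, where $d\ge1$. There is a learner that, given $p_0$ and $n$ samples, with probability at least $1-\delta$ returns a model $M$ with
\[
\sup_{f\in\F_M}\adv(f)\le\eps_n=O\Big(\frac{\log K\,\log^4n\,\big(d\log^2n+\log(1/\delta)\big)}n\Big).
\]
Similarly, for $K=2$ and weight classes $\calC_M$ of pseudo-dimension at most $d$, there is a learner achieving $\MCE(\calC_M,p_M)=O(\sqrt{\eps_n})$. In both cases the log loss of $p_M$ exceeds that of $p_0$ by at most $2/n$.
\end{theorem}

The key observation is that a move need not use a test from the class. Any test that agrees with it on the one or two batches responsible for the move will do. Such a test can be specified by a few sample points, by the following standard form of sample compression \cite{Fre95,DMY16,HKS19}. We include a proof in Appendix~\ref{app:compress}. Let $\Gamma=\{0,\frac1n,\dots,1\}$.

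\begin{lemma}
\label{lem:compress}
Let $\F\subseteq\Gamma^\X$ have pseudo-dimension at most $d$. There is a decoder, depending only on $\F$, $d$ and $n$, with the following property. For every $f\in\F$ and every nonempty set $P$ of at most $n$ inputs, some list of $O(d\log n)$ pairs $(x,f(x))$ with $x\in P$ decodes to a function $\tilde f:\X\to\Gamma$ that equals $f$ on $P$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pdim}]
Round every loss predictor down to $\Gamma$. This does not increase the pseudo-dimension, and it changes advantages by at most $2/n$. Claim~\ref{clm:tests} assigns a test $t_f$ to every function $f:\X\to\Gamma$, whether or not $f\in\F_M$. The values of $t_f$ at $x$ depend on $f$ only through $f(x)$.

\emph{The learner.} Consider a list from Lemma~\ref{lem:compress} whose inputs come from the sample. We can write it as a string of $B=O(d\log^2n)$ bits, by giving each value and the position of each input in the sample. We reserve one additional string $\star$. Give every test the cost $\kappa=B+b$, and run Algorithm~\ref{alg:main} with searches over $\{t_f:f\in\F_M\}$ and one change. When a search at level $i<J$ on $A_j$ returns $f$, we continue the round with its compressed version $\tilde f$, chosen by a fixed rule. Here $P$ consists of the inputs of $S_i$ and $S_{i-1}$ if $i>j$, and of the inputs of $S_i$ if $i=j$. The model stores the list and not $f$.

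In the ideal run, a function found at level $J$ is not compressed. It is determined by the model, $j$ and $\D$, and we denote it by $\star$. Such a move ends the ideal run.

\emph{The deterministic steps.} The functional $\Est_i$ depends only on values at the inputs of $S_i$. So $t_{\tilde f}$ is accepted by level $i$, and if $i>j$ it is rejected by level $i-1$, exactly as $t_f$ was. Checks are applied to $t_{\tilde f}$ itself. Claims~\ref{clm:inv} and~\ref{clm:trunc} and Lemmas~\ref{lem:transfer} and~\ref{lem:patch} therefore hold with the same proofs.

\emph{The replay.} It remains to prove \eqref{eq:level}. Fix $i<J$ and condition on the other batches. A record now consists of a round number, a type, a region, a height and a $B$-bit string. The set of all lists of records does not depend on the data. There are $2^B$ strings, so as before $\sum_\pi2^{-C(\pi)}\le\delta/J$ over nonempty lists. If the replay of $\pi$ cannot be carried out, put $u^\pi=0$.

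Fix $\pi$, and let $I$ be the set of positions of $S_i$ named in its strings. Then $|I|\le C(\pi)$. Unrecorded rounds have top level $i-1$, so they read only $S_1,\dots,S_{i-1}$ and the current model. Hence $u^\pi$ depends on $S_i$ only through the examples in $I$. Condition on these examples, and let $S_i'$ be $S_i$ with them replaced by fresh draws. Then $S_i'$ is an i.i.d.\ sample independent of $u^\pi$, so \eqref{eq:fixed} applies to it. Since $|Y|\le1/2$, the averages of $Y$ over $S_i$ and $S_i'$ differ by at most $C(\pi)/m$. So \eqref{eq:fixed} holds for $S_i$, with $9$ in place of $8$, except with probability $e^{-C(\pi)}$.

A union bound over $\pi$, applied to the list of moves of height at least $i-1$ in the ideal run, gives \eqref{eq:level} as before. The proof of Theorem~\ref{thm:main} now yields the bound on the log loss, and $\gain(t_f)\le\rho(B+b)$ for every $f\in\F_M$.

\emph{Multicalibration.} Close $\calC_M$ under negation, which leaves its pseudo-dimension $O(d)$. Write each weight as $c=2f-1$, and round $f$ down to $\Gamma$. Let $t_f$ be the test with $q=\alpha(2f(x)-1)(y-p(x))$ and $\sigma=\alpha$, where $\alpha=\sqrt{\rho(B+b)}$. We may assume $\alpha\le1$, as the claim is trivial otherwise. The argument above gives $\gain(t_f)\le\alpha^2$, and hence $\MCE(\calC_M,p_M)\le\alpha+2/n$.
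\end{proof}

\section{Lower bounds}
\label{sec:lower}

Our rates cannot be improved by more than logarithmic factors, even for tests that see only the input and the prediction. Some care is needed in choosing the loss. Under squared loss the constant prediction $1/2$ knows its loss exactly, which \cite{GGKPW25} call a blind spot. We use a loss that has none.

\begin{theorem}
\label{thm:lower}
Let $K=2$, and let $\ell(y,v)=((y-v)^2+2y)/3$, which is strictly proper. For every $d\ge1$ and $\eps\le1/1152$, there is a class of $2^d$ loss predictors of the form $g(x,p(x))$ with the following property. Any learner that, on every distribution, makes all their advantages at most $\eps$ with probability $3/4$ needs $\Omega(d/\eps)$ samples. Likewise, for $\alpha\le1/32$, multicalibration error $\alpha$ for a fixed class of $2^d$ weights can require $\Omega(d/\alpha^2)$ samples.
\end{theorem}

These classes have pseudo-dimension at most $d$. The proof is a routine use of Assouad's method and appears in Appendix~\ref{app:lower}.

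\section{Related work}
\label{sec:related}

\paragraph{Loss prediction.}
The self-entropy baseline, the advantage, and the hierarchy of access are due to \cite{GGKPW25}. The first part of Claim~\ref{clm:tests} is the identity behind their Theorem~4.1. Their learner (Theorem~5.3) calls a weak agnostic learner on fresh data in each round. For $N$ loss predictors this takes $\tO(\log N/\eps^4)$ samples, and it covers all $1$-Lipschitz proper binary losses. These losses have an $\eps$-cover of size $2^{O(1/\eps)}$ in the sup norm, so Corollary~\ref{cor:main} gives the same guarantee for model-dependent classes with $\tO(\log N/\eps+1/\eps^2)$ samples. Auditing with learned representations appears earlier in \cite{KGZ19}.

\paragraph{Sample complexity of multicalibration.}
Collina, Lu, Noarov and Roth \cite{CLNR26} determined the sample complexity of multicalibration in expected calibration error, using randomized predictors. Noarov and Roth \cite{NR26} matched it with deterministic predictors. They also obtained $\tO(\log N/\alpha^2)$ samples for $N$ fixed tests of the form $a(x,p(x))$, which is the sample-access level of \cite{DKRRY21}. Their method converts an online learner to a batch one, and relies on the final predictor facing the same tests as the iterates. Corollary~\ref{cor:main} extends this bound to the oracle-access and code-access levels. For fixed classes, Okoroafor studies multicalibration with an ERM oracle \cite{Oko26b} and fast rates for swap-agnostic learning \cite{Oko26a}. The use of a negative quadratic term to obtain fast rates is well established \cite{LRS15}.

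\paragraph{Adaptive data analysis.}
Differential privacy has been used to reuse data in multicalibration since \cite{HKRR18}. Selecting each test privately and applying the transfer theorem of \cite{BNSSSU16} gives $\tO(\log N/\alpha^3)$ samples, and this argument tolerates model-dependent tests.

The work closest to ours in technique is \cite{GLL26}, which answers $k$ adaptive statistical queries with $(\sqrt k/\alpha+1/\alpha^2)\,\mathrm{polylog}(k/(\alpha\delta))$ samples. The hierarchy of reweighted batches, the coupled updates and the shared potential in our proof all have counterparts there. Combining their mechanism with a private scan of the tests should give $\mathrm{polylog}(N/\alpha)/\alpha^2$ samples for $N$ model-dependent distinguishers. Such a bound is polynomial in the number of parameters where ours is linear. It also requires enumerating the class, does not cover classes of bounded pseudo-dimension, and by itself gives $1/\eps^2$ for loss prediction. The retirement of batches, and the bound of Lemma~\ref{lem:patch} that pays for it, are what allow us to dispense with privacy. Charging a holdout set only for the rounds in which it intervenes is an idea from \cite{DFHPRR15,BH15}.

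\paragraph{Auditors that depend on the predictor.}
The existence of predictors that fool code-access distinguishers was shown in \cite{DKRRY21}. Dwork and Tankala \cite{DT25} construct predictors that fool distinguishers larger than the predictor itself. B{\l}asiok et al.\ \cite{BGHKN24} show that minimizing the squared loss over networks of a given size yields multicalibration for all but a few sizes. These works are mainly concerned with the size of the predictor, whereas our concern is the amount of data needed to find it.

\begin{thebibliography}{GGKPW25}

\bibitem[AAM+26]{AAM26}
M.~Armstrong, N.~Ayoobi, P.~Mummaleti, A.~Chulzhanov, and A.~Mukherjee.
Do hidden states know more than the model says? Mostly not. arXiv:2610.04512, 2026.

\bibitem[ALMM19]{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran.
Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

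\bibitem[BCL94]{BCL94}
K.~Ball, E.~Carlen, and E.~Lieb.
Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae}, 115, 1994.

\bibitem[BEHW87]{BEHW87}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth.
Occam's razor. \emph{Information Processing Letters}, 24, 1987.

\bibitem[BGH+24]{BGHKN24}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, A.~T. Kalai, and P.~Nakkiran.
Loss minimization yields multicalibration for large neural networks. In \emph{ITCS}, 2024.

\bibitem[BH15]{BH15}
A.~Blum and M.~Hardt.
The Ladder: A reliable leaderboard for machine learning competitions. In \emph{ICML}, 2015.

\bibitem[BNS+16]{BNSSSU16}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem[CLNR26]{CLNR26}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth.
The sample complexity of multicalibration. arXiv:2604.21923, 2026.

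\bibitem[DFH+15]{DFHPRR15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.

\bibitem[DKR+21]{DKRRY21}
C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona.
Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem[DMY16]{DMY16}
O.~David, S.~Moran, and A.~Yehudayoff.
Supervised learning through the lens of compression. In \emph{NeurIPS}, 2016.

\bibitem[DT25]{DT25}
C.~Dwork and P.~Tankala. Supersimulators. arXiv preprint, 2025.

\bibitem[Fre95]{Fre95}
Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121, 1995.

\bibitem[GGK+25]{GGKPW25}
A.~Gollakota, P.~Gopalan, A.~Karan, C.~Peale, and U.~Wieder.
When does a predictor know its own loss? arXiv:2502.20375, 2025.

\bibitem[GLL+26]{GLL26}
E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~P. Woodruff, H.~Yu, and S.~Zhou.
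Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

\bibitem[HKRR18]{HKRR18}
U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum.
Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[HKS19]{HKS19}
S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi.
Sample compression for real-valued learners. In \emph{ALT}, 2019.

\bibitem[HW87]{HW87}
D.~Haussler and E.~Welzl.
$\eps$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem[Kad+22]{Kad22}
S.~Kadavath et al. Language models (mostly) know what they know. arXiv:2207.05221, 2022.

\bibitem[KGZ19]{KGZ19}
M.~P. Kim, A.~Ghorbani, and J.~Zou.
Multiaccuracy: Black-box post-processing for fairness in classification. In \emph{AIES}, 2019.

\bibitem[LRS15]{LRS15}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
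Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.

\bibitem[NR26]{NR26}
G.~Noarov and A.~Roth.
Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem[Oko26a]{Oko26a}
P.~Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.

\bibitem[Oko26b]{Oko26b}
P.~Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

\bibitem[Tsy09]{Tsy09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[VSD26]{VSD26}
G.~Villuri, H.~Shaik, and A.~Doboli.
When do internal probes beat reading the answer? Miscalibrated readouts and behavior-concealed knowledge in language models. arXiv:2609.04582, 2026.

\bibitem[YK19]{YK19}
D.~Yoo and I.~S. Kweon. Learning loss for active learning. In \emph{CVPR}, 2019.

\end{thebibliography}

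\appendix

\section{Proofs from Section~\ref{sec:pdim}}
\label{app:compress}

We use the $\eps$-net theorem \cite{HW87} in the following form. For a set system of VC dimension at most $d$ and a finitely supported distribution $\mu$, some $O(d)$ points of the support meet every set of measure greater than $1/8$.

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Fix a rule that maps each tuple of pairs $(x,v)$ to a member of $\F$ consistent with it, if there is one. The decoder splits its list into an odd number of tuples of a fixed length $k=O(d)$. It applies the rule to each tuple and outputs the pointwise median.

Fix $f$ and $P$. As $g$ ranges over $\F$, the sets $\{x:g(x)>f(x)\}$ have VC dimension at most $d$, and so do the sets $\{x:g(x)<f(x)\}$. Let $\mu$ be any distribution on $P$. The union of nets for these two systems gives a $k$-tuple from $P$ such that every $g\in\F$ agreeing with $f$ on the tuple has $\mu(g\ne f)\le1/4$.

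There are finitely many $k$-tuples from $P$. By the minimax theorem, there is a distribution over them such that, for each $x\in P$, the function chosen by the rule equals $f$ at $x$ with probability at least $3/4$. Draw an odd number $T>8\ln n$ of tuples independently, with $T=O(\log n)$. By Hoeffding's inequality, the probability that at most half of the resulting functions are correct at a given $x$ is at most $e^{-T/8}<1/n$. So for some draw, a strict majority is correct at every $x\in P$, and the median equals $f$ on $P$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x$ be uniform on $[d]$. For $\theta\in\{\pm1\}^d$ and $0<\beta\le1/4$, let $\D_\theta$ have conditional mean $p_\theta(x)=\frac12+\beta\theta_x$. Given the learner's predictor $p$, let $\hat\theta_x$ be the sign of $p(x)-\frac12$, breaking ties arbitrarily. Let $Z$ be the fraction of coordinates with $\hat\theta_x\ne\theta_x$. On each such coordinate, $|p(x)-p_\theta(x)|\ge\beta$.

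For loss prediction, take $\beta^2=72\eps$ and the class of functions $f_\theta(x)=\E_{y\sim p_\theta(x)}\ell(y,p(x))$. Under $\D_\theta$, the function $f_\theta$ is the conditional mean of the loss. Since $\ell(1,v)-\ell(0,v)=(3-2v)/3\ge1/3$,
\[
\adv(f_\theta)=\E\big[(f_\theta(x)-H_\ell(p(x)))^2\big]\ge\frac19\E\big[(p_\theta(x)-p(x))^2\big]\ge\frac{\beta^2Z}9=8\eps Z.
\]
For multicalibration, take $\beta=8\alpha$ and $\calC=\{\pm1\}^{[d]}$. Then $\MCE(\calC,p)=\E|p_\theta(x)-p(x)|\ge8\alpha Z$.

In both cases a successful learner has $Z\le1/8$ with probability at least $3/4$. Hence $\E Z\le3/8$ for every $\theta$.

If $\theta$ and $\theta'$ differ in one coordinate, the KL divergence between $\D_\theta^n$ and $\D_{\theta'}^n$ is at most
\[
\xi=\frac nd\cdot\frac{(2\beta)^2}{1/4-\beta^2}\le\frac{22n\beta^2}d.
\]
By Pinsker's inequality, any guess of that coordinate has average error probability at least $\frac12(1-\sqrt{\xi/2})$ over the two cases. Averaging over coordinates and over $\theta$, as in Assouad's lemma \cite{Tsy09}, gives $\frac38\ge\frac12(1-\sqrt{\xi/2})$. Thus $\xi\ge1/8$ and $n\ge d/(176\beta^2)$, which proves both bounds.
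\end{proof}

\end{document}
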